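# Secret Key Establishment over a Pair of Identical Broadcast Channels: What the Second Direction Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Secret Key Establishment (SKE) in the 2DMBC setup of Ahmadi and Safavi-Naini, when the forward and backward channels are independent copies of one discrete memoryless broadcast channel. As a function of the fraction of backward channel uses, the secret-key capacity is nonnegative, continuous, concave, and symmetric about $1/2$. We prove that, up to a scale factor and an arbitrarily small error, every such function occurs, with or without free public discussion. In particular, for every $\epsilon>0$ there is a channel with the following property. Used in one direction with unlimited two-way public discussion, it yields at most $\epsilon$ times the Ahmadi–Safavi-Naini upper bound. With an $\epsilon$ fraction of its uses reversed and no additional public channel, it yields at least $1-\epsilon$ times that bound. Their lower bound can therefore miss the capacity by any factor, even for identical channels. The examples have finite but very large alphabets.

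## I. Introduction

In information-theoretic SKE, Alice and Bob use noisy resources to agree on a key that a passive adversary, Eve, does not know. Wyner [3] and Csiszár and Körner [4] treated a Discrete Memoryless Broadcast Channel (DMBC) from Alice to Bob and Eve. Maurer [5] and Ahlswede and Csiszár [6] added free two-way public discussion. Gohari and Anantharam [7] improved the general bounds for that setup.

Ahmadi and Safavi-Naini [1] replaced the public channel by a second, independent DMBC from Bob to Alice and Eve. For this *2DMBC* setup, they proved a two-round lower bound and a general upper bound, which meet for degraded channels. In [2], they showed that the lower bound is also tight for stochastically degraded channels with independent components, provided that one party sends i.i.d. symbols.

Suppose that both DMBCs have the same law $W$. The rates in [1], [2] are then at most what $W$ gives in one direction with free public discussion. One might expect this of every protocol: the key belongs to neither party, and discussion is already free in both directions. We show that this expectation fails by an unbounded factor.

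### A. Our work

We call the secret-key capacity, viewed as a function of the fraction $\tau$ of backward uses, the *profile* of $W$. We construct channels $W_m$ associated with a piecewise linear function $h_c$, and prove the following.

*1) Lower bound:* A 2DMBC protocol achieves the rate $m\,h_c(\tau)-O(1)$. It uses each direction to locate secret bits delivered by the other.

*2) Upper bound:* No protocol exceeds $m\,h_c(\tau)+O(m/\log m)$, even with free public discussion and any number of rounds.

*3) All profiles:* Up to scale, profiles approximate exactly the nonnegative, continuous, concave functions that are symmetric about $1/2$. In the extreme case, the capacity nearly equals the upper bound of [1], while the lower bound of [1] is a vanishing fraction of it.

### B. Discussion

*1) Direction and additivity:* Prettico and Acín [8] gave evidence that the key rate of two different sources may be superadditive. Pauwels, Gisin, and Renner [9] proved that bound information exists and asked about its activation. Our result implies superadditivity, but superadditivity alone does not give our result. If two mutually helpful resources are bundled into one channel, forward uses already combine them. Here a resource must gain from its mirror image what it cannot gain from any number of its own copies.

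*2) Asymmetry of correlations:* The closest question we know is due to K., M., and P. Horodecki [10]. They asked whether a quantum state together with its swapped copy can have more distillable entanglement than two unswapped copies. They also suggested studying the asymmetry of private correlations. Corollary 2 answers the classical secret-key version of their question; we make no claim about the quantum one. Both directions are also useful in reciprocal fading models [11], but there the two channels are correlated.

*3) Techniques:* The protocol uses Beaver's precomputed oblivious transfer [12]. The hard task is a lopsided intersection problem, in the spirit of asymmetric communication complexity [13]. Comparing inputs with different numbers of intersections follows Razborov [14] and Klauck [15]. We also use density-restoring partitions [16], reverse hypercontractivity [17], and extractors [18]. We prove the forms that we need.

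### C. Notation

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $[x]_+=\max\{0,x\}$. Distance means total variation distance. For a sequence $u$, its restriction to $I$ is $u_I$. For a measure $\mu$ on sequences, $\mu(u_I)$ is the corresponding marginal mass. A *$p$-random* subset contains each element independently with probability $p$.

### D. Paper organization

Section II gives definitions, and Section III constructs the channels. Sections IV and V state the lower and upper bounds. Section VI characterizes profiles, and Section VII concludes. The main proofs are in the appendices.

## II. Preliminaries and Definitions

Let $W:X\to(Y,Z)$ be a DMBC with finite alphabets. Alice uses it $n_f$ times towards Bob, and Bob uses it $n_b$ times towards Alice. Eve receives every $Z$. The parties have private randomness and interact for any finite number of rounds. Finally, Alice outputs $S\in\mathcal S$ and Bob outputs $\hat S\in\mathcal S$.

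**Definition 1.** A protocol is *$(R_{sk},\delta)$-secure* if

$$\frac{\log|\mathcal S|}{n_f+n_b}\ge R_{sk}-\delta,\qquad \Pr(\hat S\ne S)\le\delta,\qquad H(S|View_E)\ge(1-\delta)\log|\mathcal S|. \tag{1}$$

This is the definition of [1], with the usual requirement of a nearly uniform key made explicit.

**Definition 2.** For $\tau\in[0,1]$, $C_{sk}(\tau)$ is the largest $R_{sk}$ with the following property. For every $\delta>0$ and all large $n_f+n_b$, there is an $(R_{sk},\delta)$-secure protocol with $|n_b/(n_f+n_b)-\tau|\le\delta$. When free two-way public discussion is added, we write $C_{pd}(\tau)$.

Clearly $C_{sk}\le C_{pd}$. Both profiles are symmetric about $1/2$, by exchanging the parties, and concave, by time sharing. Definition 2 makes them upper semicontinuous, so they are continuous. Running a protocol alongside its mirror image shows that the unrestricted 2DMBC capacity is $C_{sk}(1/2)$. The one-directional capacity of [5], [6] is at most $C_{pd}(0)$.

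For identical channels, the upper bound of [1, Theorem 2] reads

$$C_{sk}(\tau)\le UB(W):=\max_{P_X}I(X;Y|Z).$$

Let $LB(W)$ be the lower bound of [1, Theorem 1], with $Z_f$ in $R^B_{s1}$ read as $Z_b$. It maximizes, under a constraint, a weighted average of two rates:

- $I(V;X)-I(V;Z)$, where $V\leftrightarrow Y\leftrightarrow(X,Z)$;
- $[I(W_1;Y|W_2)-I(W_1;Z|W_2)]_+$, where $W_2\leftrightarrow W_1\leftrightarrow X\leftrightarrow(Y,Z)$.

Each is achievable using $W$ in one direction with public discussion [4], [6]. Hence

$$LB(W)\le C_{pd}(0). \tag{2}$$

We use two standard facts about sources with public discussion [5], [6].

- **(F1)** $H(S|View_E)$ is at most $H(S|\hat S)$ plus the mutual information between Alice's and Bob's source observations, conditioned on Eve's.
- **(F2)** If both parties hold i.i.d. copies of $K$ and Eve holds the corresponding copies of $Z$, hashing achieves every key rate below $H(K|Z)$.

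## III. The Channels

Fix an integer $N\ge5$ and numbers $c_0\ge0$ and $c_1\ge\dots\ge c_N\ge0$ with $c_0+\dots+c_N\le1$. Let $\psi$ be the piecewise linear function on $[0,1]$ with $\psi(0)=0$ and $\psi(r/N)=c_1+\dots+c_r$. For $\tau\le1/2$, put

$$h_c(\tau)=h_c(1-\tau)=c_0+\tau\,\psi(1)+(1-\tau)\,\psi\!\left(\frac{\tau}{1-\tau}\right). \tag{3}$$

Throughout, the integer $m$ is sufficiently large in terms of $N$, and constants in $O(\cdot)$ depend only on $N$. Set

$$q=2^m,\quad b=m^5,\quad a=m^6,\quad k=m^{12},\quad \eta=m^{-3},\quad m_r=\lfloor c_rm\rfloor,\quad \Omega=\mathbb Z_{2^a}.$$

We identify $[q]$ with the $m$-bit strings and $[k]$ with $\mathbb Z_k$.

**Lemma 1.** There is a function $\phi:\Omega\times[k]\to[q]$ with the following property. If $U$ is uniform on any subset of $\Omega$ of size $q^2$, and $J$ is independent and uniform on $[k]$, then $(\phi(U,J),J)$ is within $\eta$ of uniform.

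*Proof:* Appendix E.

A *list around* an element of a finite set is a uniformly random subset of size $q^2$ containing that element. We first define a source $P_m$ for a sender, a receiver, and Eve. It has the following independent parts.

1. **Blocks.** There is one block of each type $r\in[N]$. Draw $U\in\Omega$ and a position $J\in[k]$ independently and uniformly, and let $K=\phi(U,J)$. Draw $V\in[q]^k$ uniformly subject to $V_J=K$. The sender gets $U$, and the receiver gets $V$. Eve gets a list $Z_U$ around $U$, an independently drawn list $Z_V$ around $V$, and the first $m-m_r$ bits of $K$. Nobody is told $J$.
2. **Tables.** There are $N$ tables. For each, the sender gets a uniformly random function $R:\Omega\to\mathbb Z_k$. The receiver gets a *sample* $(O,R(O))$, with $O$ independent and uniform on $\Omega$. Eve gets nothing.
3. **Private bits.** Both parties get the same $m_0$ uniform bits $K_0$. Eve gets nothing.

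Write $(\mathbf U,\mathbf V,\mathbf Z)$ for the three complete shares. The share $\mathbf U$ is uniform on a finite abelian group.

The channel $W_m$ has input $X=(X',X'')$, where $X'$ lies in this group and $X''$ is a string of $2^{2a}$ bits. It draws a fresh copy of $P_m$, sets $\Delta=X'-\mathbf U$, and outputs

$$Y=(\Delta,\mathbf V,X''),\qquad Z=(\Delta,\mathbf Z,X'').$$

## IV. The Secret-Key Capacity: Lower Bound

**Theorem 1.** For the channel $W_m$ and every $\tau\in[0,1]$,

$$C_{sk}(\tau)\ge m\,h_c(\tau)-O(1).$$

*Proof:* Appendix A.

A block of type $r$ holds about $m_r$ secret bits, which the parties can use once they know $J$. A table lets them find $J$ while revealing essentially nothing else. For this, the party holding the short string $U$ must hold the sample. Thus a forward block uses a backward table, and conversely. For $\tau\le1/2$, all backward blocks are opened, and the backward tables are spent on the most valuable forward blocks. This gives (3).

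## V. The Secret-Key Capacity: Upper Bound

**Theorem 2.** For the channel $W_m$ and every $\tau\in[0,1]$,

$$C_{pd}(\tau)\le m\,h_c(\tau)+O(m/\log m).$$

Moreover, $UB(W_m)\le m\,h_c(1/2)+2N\log k$.

*Proof:* Appendix B.

The proof gives Eve a short list of candidates for the key. If the discussion reveals much about a set of blocks, she decodes those blocks from her lists. The samples of $t$ backward tables can describe only about $t$ further strings $U$. The samples of the forward tables are too short to describe the strings $V$. We show that the remaining blocks contribute little common randomness.

## VI. The Possible Profiles

**Theorem 3.** Let $h:[0,1]\to[0,\infty)$ be continuous and concave, with $h(\tau)=h(1-\tau)$. For every $\epsilon>0$, there are a finite DMBC $W$ and a scale $M>0$ such that, for all $\tau$,

$$h(\tau)-\epsilon\le \frac{C_{sk}(\tau)}M\le\frac{C_{pd}(\tau)}M\le h(\tau)+\epsilon .$$

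In addition, $|UB(W)/M-h(1/2)|\le\epsilon$.

By Section II, the conditions on $h$ are also necessary for such approximation.

**Corollary 1.** For every $\epsilon\in(0,1/2)$, there is a finite DMBC $W$ with $UB(W)>0$ such that

$$LB(W)\le C_{pd}(0)\le\epsilon\,UB(W),\qquad C_{sk}(\tau)\ge(1-\epsilon)\,UB(W)\quad\text{for all }\tau\in[\epsilon,1-\epsilon].$$

Let $\mathsf S(P)$ be the secret-key rate of a source $P$ with two-way public discussion. Let $P^{\leftrightarrow}$ be $P$ with the shares of Alice and Bob exchanged.

**Corollary 2.** For every $\epsilon>0$, there is a finite source $P$ with

$$\mathsf S(P\otimes P)<\epsilon\,\mathsf S(P\otimes P^{\leftrightarrow}).$$

*Proofs:* Appendix C.

Any upper bound on $\mathsf S$ that is subadditive and symmetric in the two parties is at least $\frac12\mathsf S(P\otimes P^{\leftrightarrow})$ at $P$. Bounds of that kind therefore cannot prove Corollary 2.

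## VII. Conclusion

A second, independent copy of a broadcast channel, pointing the other way, can be worth arbitrarily more than unlimited public discussion. Up to scale and approximation, time sharing and symmetry are the only laws governing the division of channel uses between the two directions. Our examples need very large alphabets. We leave open whether the effect occurs for binary channels, and whether $C_{pd}(0)=0<C_{sk}(1/2)$ is possible.

## Appendix A: Proof of Theorem 1, the lower bound

If $K\in[q]$ is at distance $\gamma$ from uniform, then

$$m-H(K)\le2m\gamma. \tag{4}$$

Indeed, $s\log s\le2m[s-1]_+$ on $[0,q]$, by convexity on $[1,q]$. Substitute $s=q\Pr(K=z)$ and average over $z$.

Assume $\tau\le1/2$ and $n_b\le n_f$. We first describe the protocol with free public messages.

**Source generation.** The sender inputs a uniform $X'$, and the receiver announces $\Delta$. The sender recovers $\mathbf U$. Since $\Delta$ is independent of $(\mathbf U,\mathbf V,\mathbf Z)$, this produces one copy of $P_m$.

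**Opening a block.** Take a block and an unused table from the opposite direction. One party holds $U$ and $(O,R(O))$, and the other holds $V$ and $R$. Let $\mathrm{pos}(u,V)$ be the least $j$ with $\phi(u,j)=V_j$, or $1$ if there is none.

1. The first party announces $\sigma=U-O$.
2. The second announces the function $\tilde R(u)=R(u-\sigma)+\mathrm{pos}(u,V)$.
3. The first announces $\hat J=\tilde R(U)-R(O)=\mathrm{pos}(U,V)$.

**Reliability analysis.** Both parties now hold $\hat K=\phi(U,\hat J)=V_{\hat J}$, without error.

**Secrecy analysis.** For fixed block variables, $(O,R)\mapsto(\sigma,\tilde R)$ is a bijection. Hence the first two messages are independent of the block.

Given $Z_U$, the string $U$ is uniform on $Z_U$. By Lemma 1, replacing $K$ by a uniform value independent of $(J,Z_U)$ changes the law of $(K,J,Z_U,Z_V)$ by at most $\eta$.

After this replacement, $V$ is uniform and independent of $(J,Z_U)$. Two independent uniform elements of $Z_V$ agree at position $J$ with average probability at most $q^{-1}+q^{-2}$. By Cauchy–Schwarz, the law of $K$ given $(J,Z_U,Z_V)$ is therefore within $q^{-1/2}$ of uniform on average.

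Also, $(\hat J,\hat K)=(J,K)$ except with probability $k/q$. Thus $(\hat K,\hat J,Z_U,Z_V)$ is within $2\eta$ of a law whose first coordinate is uniform and independent of the others. The conditional law of $\hat K$ is then within $4\eta$ of uniform on average. By (4),

$$H(\hat K|\hat J,Z_U,Z_V)\ge m-8m\eta\ge m-1 .$$

Eve has $m-m_r$ further bits, so her uncertainty about $\hat K$ is at least $m_r-1$.

**Key derivation.** Open all $Nn_b$ backward blocks, and the $Nn_b$ forward blocks with the largest $c_r$. Their weights sum to $n_b\psi(1)$ and $n_f\psi(n_b/n_f)$, respectively. Apply (F2) to each type and append the private bits. The resulting rate is at least $m\,h_c(\tau)-O(1)$.

**Removing the public channel.** The public messages take $O(2^a\log k)\le 2^{2a}/m$ bits per source copy. If $\tau\ge2/m$, reserve $\lceil(n_f+n_b)/m\rceil$ uses in each direction to carry them in $X''$. Each source copy given up costs at most $(2N+1)m$ key bits, so the rate falls by $O(1)$.

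If $\tau<2/m$, use only the $m_0$ bits of $X'$ that are masked by $K_0$. The receiver recovers them, and Eve learns nothing about them. In this range, $m\,h_c(\tau)\le m_0+O(1)$. ∎

## Appendix B: Proof of Theorem 2, the upper bound

We first bound $UB(W_m)$. Let $\Gamma_0$ consist of $K_0$ and the $N$ pairs $(J,K)$ of one channel use. Then $H(\Gamma_0|Z)\le\sum_{r=0}^Nm_r+N\log k$.

Given $\Gamma_0$, the collection of all $V$, $Z_V$, and $O$ is independent of the collection of $X$, $\mathbf U$, and all $Z_U$. So, given $(\Gamma_0,Z)$, the variables $V$ and $O$ carry no information about $X$. The sampled values add at most $N\log k$ bits. Hence

$$I(X;Y|Z)\le m\,h_c(1/2)+2N\log k\le 2m .$$

Taking $X'$ uniform gives the same bound for $I(\mathbf U;\mathbf V|\mathbf Z)$.

A channel use can be simulated from a copy of $P_m$ by announcing $(\Delta,X'')$, which leaves Eve's view unchanged. By symmetry and the continuity of $h_c$, it remains to prove the following.

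**Proposition 1.** Suppose that the parties have $n_f\ge1$ copies of $P_m$ with Alice as sender, $n_b\le n_f$ copies with Bob as sender, and free public discussion. If the last two conditions of (1) hold with $\delta\le1/4$, then

$$(1-2\delta)\log|\mathcal S|\le(n_f+n_b)\left[m\,h_c\!\left(\frac{n_b}{n_f+n_b}\right)+O\!\left(\frac m{\log m}\right)\right].$$

We need two lemmas.

**Lemma 2.** Let $\omega\in\mathcal A^n$ have law $\mu$, and let $\kappa>0$. Let $I(\omega)$ maximize $\mu(\omega_I)\kappa^{|I|}$ among the sets $I\supseteq I_0(\omega)$, where $I_0$ is a given function and ties are broken by a fixed rule.

(a) Let $I,I'$ be disjoint. Let $\mathcal B\subseteq\mathcal A^{I'}$, possibly depending on $\omega_I$, have at most $\beta$ elements. Then

$$\Pr(I(\omega)=I,\ \omega_{I'}\in\mathcal B)\le\beta\kappa^{-|I'|}.$$

(b) Call a pattern $(I,z)$, with $z\in\mathcal A^I$, *heavy* if $\mu(z)\kappa^{|I|}\ge\mu(z_{I'})\kappa^{|I'|}$ for all $I'\subseteq I$. Suppose $I_0=\emptyset$ and $\kappa=|\mathcal A|/q^2$. Then $(I(\omega),\omega_{I(\omega)})$ is heavy. For fixed $\omega$ and independent lists around its entries, the expected number of heavy patterns with all entries in the lists is at most $3^n$.

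*Proof.* (a) When $I(\omega)=I$, comparison with $I\cup I'$ gives $\mu(\omega_{I'}|\omega_I)\le\kappa^{-|I'|}$. Sum over $\mathcal B$ and average over $\omega_I$.

(b) The first claim follows from maximality. Fix $I'\subseteq I$. A heavy pattern on $I$ that agrees with $\omega$ exactly on $I'$ has probability at least $\kappa^{-|I\setminus I'|}$ given $\omega_{I'}$. There are thus at most $\kappa^{|I\setminus I'|}$ such patterns. Each lies in the lists with probability at most $\kappa^{-|I\setminus I'|}$. Sum over the $3^n$ pairs $(I',I)$. ∎

For $L\subseteq[n]$ and $u\in\Omega^L$, define $\bar u\in[q]^{L\times[k]}$ by $\bar u_{i,j}=\phi(u_i,j)$. A *transversal* is a subset of $L\times[k]$ with exactly one element for each $i\in L$. Put $p=m/k$.

**Lemma 3.** Let $\mu$ on $\Omega^L$ and $\nu$ on $[q]^{L\times[k]}$ be nonnegative measures, each of mass at most one. Suppose that, for all $I\subseteq L$, $u$, and $v$,

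$$\mu(u_I)\le2^{7mn-b|I|},\qquad \nu(v)\le2^{3an}q^{-k|L|}. \tag{5}$$

For $D\subseteq L\times[k]$, let

$$w(D)=q^{|D|}\sum_{u,v}\mu(u)\nu(v)\,\mathbf 1[\bar u_D=v_D].$$

If $D$ is a uniform transversal and $D'$ is $p$-random, then for every $\ell\ge0$,

$$\mathbb E\,w(D)\le2^{n+1}q^\ell+4^nm^{-\ell}\,\mathbb E\,w(D').$$

*Proof:* Appendix D.

*Proof of Proposition 1.* Let $n=Nn_f\ge5$ and $t=Nn_b\le n$. By (F1),

$$(1-2\delta)\log|\mathcal S|\le1+4mn_f,\qquad\text{so}\qquad\log|\mathcal S|\le2mn .$$

**Step 1: The experiment.** Index the forward blocks by $[n]$, and write $U=(U_i)$ and $V=(V_i)$ for their strings. Let $A$ denote Alice's $t$ samples and $B$ denote Bob's $n$ samples. Alice's *data* are $U$, her tables, and $A$. Bob's data are $V$, his tables, and $B$.

Let $\Gamma$ consist of all private bits and the pairs $(J,K)$ of all backward blocks. Given $\Gamma$, the two parties' strings in the backward blocks are independent, so we regard them as local randomness. Let $T$ consist of $\Gamma$ and the public discussion. Multiplying the conditional probabilities of the successive messages gives the following property:

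> $(\ast)$ Given the data, the probability of any value $(T,S,\hat S)$ is a function of $(T,S)$ and Alice's data, times a function of $(T,\hat S)$ and Bob's data.

The protocol can be run on data with any law. Let $\Pr^0$ refer to the experiment in which $U,V,A,B$, and all tables are independent and uniform. The likelihood ratio of the true law is at most $q$ per block and $k$ per table. For events determined by the data and $T$, this gives

$$\Pr(\cdot)\le q^nk^{2n}\,{\Pr}^0(\cdot)\le2^{2mn}\,{\Pr}^0(\cdot). \tag{6}$$

By $(\ast)$, the two parties' data remain independent given $T$ under $\Pr^0$.

**Step 2: Fixed and free blocks.** Define three sets as in Lemma 2, always using conditional laws under $\Pr^0$:

- $I_A$ uses the law of $U$ given $T$, with $\kappa=2^a/q^2$ and $I_0=\emptyset$.
- $I_B$ uses the law of $V$ given $T$, with $\kappa=q^k/q^2$ and $I_0=\emptyset$.
- $I_*$ uses the law of $U$ given $(T,A)$, with $\kappa=2^b$ and $I_0=I_A$.

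The sets $I_A,I_*$ are functions of $T$ and Alice's data. The set $I_B$ is a function of $T$ and Bob's data. We use these same functions in every experiment. The set of *free* blocks is $[n]\setminus(I_*\cup I_B)$.

We claim that

$$\Pr\big(|I_*\setminus I_A|\ge t+2n/m\big)\le2^{-n}. \tag{7}$$

Suppose $I_A=I$ and $I_*\setminus I_A=I'$. By maximality, $U_{I'}$ has $\Pr^0$-probability at least $2^{-b|I'|}$ given $(T,A,U_I)$. Taking the union over all values of $A$, we see that $U_{I'}$ lies in a set of size at most $(2^ak)^t2^{b|I'|}$ determined by $(T,U_I)$.

Apply Lemma 2(a) to $I_A$. For $t+2n/m\le|I'|\le n$, the $\Pr^0$-probability of this event is at most

$$(2^ak)^t\,2^{-(a-b-2m)|I'|}\le2^{-(b-2m-\log k)n},$$

since $a/m=b$. Summing over at most $3^n$ pairs $(I,I')$ and using (6) proves (7).

**Step 3: Cells.** Define the *summary*

$$\Theta=\big(T,\ I_*,\ I_B,\ (J_i,K_i)_{i\in I_*\cup I_B}\big).$$

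A *cell* $\rho$ is an event that specifies $\Theta$, $A$, $B$, and a common value of $S=\hat S$. Given $(T,A,B)$, there are at most $4^n(kq)^n|\mathcal S|\le2^{4mn}$ cells.

For $L\subseteq[n]$ and $D\subseteq L\times[k]$, let $\Pr_{L,D}$ refer to the true experiment modified only in the blocks of $L$. There, $U_L$ is uniform, and $V_L$ is uniform subject to $V_D=\bar U_D$. For each fixed $L$, averaging $\Pr_{L,D}$ over transversals $D$ gives the true experiment.

Consider a cell $\rho$ with free set $L$. Given $(J_i,K_i)$, the strings $U_i$ and $V_i$ are independent. Fixing $A$ and $B$ constrains each party's tables separately. Together with $(\ast)$, this shows that

$${\Pr}_{L,D}(\rho\,|\,U_L=u,V_L=v)=f_\rho(u)\,g_\rho(v),$$

for nonnegative functions that do not depend on $D$. Ignore cells for which either function vanishes identically. Normalize the two functions to probability distributions $\mu_\rho$ and $\nu_\rho$. Then

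$${\Pr}_{L,D}(\rho,\,U_L=u,\,V_L=v)={\Pr}_{L,\emptyset}(\rho)\,\mu_\rho(u)\nu_\rho(v)\,q^{|D|}\,\mathbf 1[\bar u_D=v_D]. \tag{8}$$

**Step 4: Bad outcomes are rare.** Call $u$ *bad for $\rho$* if $\mu_\rho$ violates the first condition of (5) at $u$ for some $I$. Call $v$ bad if $\nu_\rho$ violates the second at $v$.

Under $\Pr^0$, the law of $U$ given $(T,A,B)$ is its law given $(T,A)$. Fix $(T,A,B)$, a compatible cell, and $I\subseteq L$. At most $2^{b|I|-7mn}$ values of $u_I$ violate (5). By Lemma 2(a), the probability that $I_*$ is the set recorded in the cell and $U_I$ is such a value is at most $2^{-7mn}$.

The union of these events depends only on the data and $T$. By (6), the true probability of falling in a cell for which $U_L$ is bad is at most

$$2^{2mn}\cdot2^{4mn}\cdot2^n\cdot2^{-7mn}\le2^{-n}.$$

For Bob, fix only $T$. There are at most $2^{4mn}(2^ak)^{2n}$ compatible cells. Each has at most $2^{-3an}q^{k|L|}$ bad values $v$. By Lemma 2(a) for $I_B$ and (6), the true probability of falling in a cell for which $V_L$ is bad is at most

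$$2^{2mn}\cdot2^{4mn}(2^ak)^{2n}\cdot2^{-3an}q^{2n}\le2^{-n}.$$

**Step 5: The summary leaves few candidates for the key.** Put

$$\ell=\frac{4n}{\log m},\qquad\Lambda=2^{3n+1}k^{2n}q^\ell .$$

Obtain $\Pr'_L$ from $\Pr_{L,\emptyset}$ by replacing all sampled table values with independent uniform values. Then $\Pr_{L,\emptyset}\le k^{2n}\Pr'_L$.

For a summary $\theta$ with free set $L$, define

$$\mathcal K(\theta)=\{s:\ {\Pr}'_L(S=s\,|\,\Theta=\theta)\ge1/\Lambda\},$$

and let this set be empty if $\theta$ has probability zero. It has at most $\Lambda$ elements.

Under $\Pr'_L$, the parties' data are independent given $(J_i,K_i)_{i\notin L}$. By $(\ast)$, $S$ and $\hat S$ are independent given $\Theta=\theta$. Therefore

$${\Pr}_{L,\emptyset}\big(\text{the free set is }L,\ S=\hat S\notin\mathcal K(\Theta)\big)\le k^{2n}/\Lambda. \tag{9}$$

For each cell, delete the bad values from $\mu_\rho$ and $\nu_\rho$, without renormalizing. The remaining measures satisfy (5). Lemma 3 and (8) give

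$$\Pr(\rho,\ \text{neither }U_L\text{ nor }V_L\text{ is bad})\le2^{n+1}q^\ell\,{\Pr}_{L,\emptyset}(\rho)+4^nm^{-\ell}\,\mathbb E\,{\Pr}_{L,D'}(\rho).$$

Sum over the cells contained in the event in (9). The first terms total at most $2^{-2n}$, by (9). The second terms also total at most $2^{-2n}$, because the cells are disjoint and $m^{-\ell}=2^{-4n}$. Summing over $L$ and adding the probabilities from Step 4 gives

$$\Pr\big(S=\hat S\notin\mathcal K(\Theta)\big)\le4\cdot2^{-n}. \tag{10}$$

**Step 6: Eve's list.** Eve enumerates the following choices.

1. She chooses $\Gamma$ consistently with the bits leaked to her. There are at most $k^t\,2^{(n_f+n_b)mc_0+n_bm\psi(1)}$ choices. Each determines $T$.
2. She chooses a pair of heavy patterns lying in her lists, as candidates for $(I_A,U_{I_A})$ and $(I_B,V_{I_B})$. She keeps at most $18^n$ pairs. Given $(U,V)$, her forward lists are independent of each other and of the true $T$. By Lemma 2(b) and Markov's inequality, she loses the true pair with probability at most $9^n/18^n=2^{-n}$.
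3. She chooses $I_*\supseteq I_A$ with $|I_*\setminus I_A|<t+2n/m$, and the positions $J_i$ on $I_*\cup I_B$. There are at most $(2k)^n$ choices. The values $K_i$ on $I_A\cup I_B$ are now determined.
4. She chooses the unknown bits of $K_i$ on $I_*\setminus I_A$. The $t$ most valuable blocks contain at most $n_fm\,\psi(n_b/n_f)$ such bits, and $2n/m$ further blocks contain at most $2n$. This completes a candidate summary $\theta$.
5. She chooses a key from $\mathcal K(\theta)$.

By (3), her list has at most $\Lambda'$ entries, where

$$\log\Lambda'=(n_f+n_b)\,m\,h_c\!\left(\frac{n_b}{n_f+n_b}\right)+O\!\left(\frac{mn}{\log m}\right).$$

By (7) and (10), it misses $S$ with probability at most $\delta+6\cdot2^{-n}<1/2$.

If $\Lambda'\ge|\mathcal S|$, the proposition is immediate. Otherwise,

$$(1-\delta)\log|\mathcal S|\le H(S|View_E)\le1+\tfrac12\log\Lambda'+\tfrac12\log|\mathcal S|.$$

Thus $(1-2\delta)\log|\mathcal S|\le2+\log\Lambda'$. Since $n=Nn_f$, this proves Proposition 1 and Theorem 2. ∎

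## Appendix C: Proofs of Theorem 3 and the corollaries

*Theorem 3.* By rescaling, assume $h(1/2)\le1$. Let $g=h-h(0)$, and for $z\in[0,1]$ put

$$\Psi(z)=(1+z)\,g\!\left(\frac z{1+z}\right)-z\,g(1/2).$$

This function is continuous. It is concave because the perspective of a concave function is concave. Also, $\Psi(0)=0$ and $\Psi(z)\le g(1/2)=\Psi(1)$, so $\Psi$ is nondecreasing.

Take $c_0=h(0)$ and $c_r=\Psi(r/N)-\Psi((r-1)/N)$. These numbers satisfy the conditions of Section III. With $\Psi$ in place of $\psi$, formula (3) gives exactly $h$. Since $\psi\to\Psi$ uniformly as $N\to\infty$, we have $h_c\to h$ uniformly.

Fix a large $N$, then a large $m$, and apply Theorems 1 and 2 with $M=m$. The lower estimate on $UB(W)$ follows from $UB(W)\ge C_{sk}(1/2)$. ∎

*Corollary 1.* Take $N\ge\max\{5,1/\epsilon\}$, $c_1=1$, and all other $c_r=0$. Then $h_c(\tau)=\min\{1,(N+1)\tau\}$ for $\tau\le1/2$. For $\tau\in[\epsilon,1-\epsilon]$, we obtain

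$$m-O(1)\le C_{sk}(\tau)\le UB(W_m)\le m+O(\log m),\qquad C_{pd}(0)=O(m/\log m).$$

Use (2) and take $m$ large. ∎

*Corollary 2.* Use the same parameters. Proposition 1 with $n_b=0$ gives $\mathsf S(P_m\otimes P_m)=O(m/\log m)$. The protocol of Appendix A gives $\mathsf S(P_m\otimes P_m^{\leftrightarrow})\ge2m-O(1)$. ∎

## Appendix D: Proof of Lemma 3

For a random $\xi\in[q]^G$, write $d(\xi)=m|G|-H(\xi)$. We use two further lemmas, proved in Appendix E.

**Lemma 4.** Let $\xi,\zeta\in[q]^G$ be independent, and let $D_1$ be a $\frac12$-random subset of $G$. Then

$$\mathbb E_{D_1}\big[q^{|D_1|}\Pr(\xi_{D_1}=\zeta_{D_1})\big]\ge2^{-d(\xi)-d(\zeta)}.$$

**Lemma 5.** Let $U\in\Omega^L$ satisfy $\Pr(U_I=u_I)\le2^{8mn-b|I|}$ for all $I$ and $u$. Let $G$ be a $2p$-random subset of a fixed subset of $L\times[k]$. Then $\mathbb E_G\,d(\bar U_G)=O(n/m)$.

**Step 1: Decomposing $\nu$.** While the remaining measure has mass greater than $q^{-n}$, do the following. Choose an inclusion-maximal $F\subseteq L\times[k]$ for which some event $\{v_F=z\}$ holds at least a $(2/q)^{|F|}$ fraction of the remaining mass. The empty set qualifies, so such an $F$ exists. Remove this event as one part.

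The process terminates. The final remainder contributes at most $q^nq^{-n}=1$ to $w(D)$ for each transversal $D$.

Let $V$ have the normalized law of one part, and write $F^c$ for the complement of $F$. Then:

- (i) $V_F=z$.
- (ii) For every $D_1\subseteq F^c$, each value of $V_{D_1}$ has probability at most $(2/q)^{|D_1|}$, by maximality.
- (iii) $d(V_{F^c})\le4an-|F|$, because each value of $V$ has probability at most $2^{3an}q^{-k|L|}\cdot q^n\cdot(q/2)^{|F|}$.

The function $w$ is linear in $\nu$. It therefore suffices to prove the lemma for one normalized part, with $2^nq^\ell$ in place of $2^{n+1}q^\ell$.

**Step 2: Transversals.** For $D_0\subseteq F$, we have

$$w(D_0)=q^{|D_0|}\mu(\bar u_{D_0}=z_{D_0})\le q^{|D_0|}.$$

By (i) and (ii), every transversal satisfies $w(D)\le2^nw(D\cap F)$.

Let $\mathcal D$ consist of the sets $D_0\subseteq F$ that have at most one element per block and satisfy $w(D_0)>q^\ell$. Such a set has $|D_0|>\ell$, so

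$$\Pr(D\cap F=D_0)\le k^{-|D_0|}\le m^{-\ell}p^{|D_0|}.$$

Consequently,

$$\mathbb E\,w(D)\le2^nq^\ell+2^nm^{-\ell}\sum_{D_0\in\mathcal D}p^{|D_0|}w(D_0). \tag{11}$$

**Step 3: Additional matches.** Fix $D_0\in\mathcal D$. Let $U$, independent of $V$, have the law $\mu$ conditioned on $\bar u_{D_0}=z_{D_0}$. This event has mass at least $q^{-n}$, because $w(D_0)>1$. Hence $U$ satisfies the hypothesis of Lemma 5. For $D_1\subseteq F^c$,

$$w(D_0\cup D_1)=w(D_0)\,q^{|D_1|}\Pr(\bar U_{D_1}=V_{D_1}).$$

Generate a $p$-random $D_1\subseteq F^c$ by taking a $2p$-random $G\subseteq F^c$ and then a $\frac12$-random subset of $G$. The chain rule gives $\mathbb E_GH(V_G)\ge2pH(V_{F^c})$. By (iii),

$$\mathbb E_G\,d(V_G)\le2p(4an-|F|).$$

Lemmas 4 and 5 and Jensen's inequality now give

$$\mathbb E_{D_1}w(D_0\cup D_1)\ge w(D_0)\,2^{-2p(4an-|F|)-O(n/m)}.$$

Moreover, $\Pr(D'\cap F=D_0)\ge p^{|D_0|}(1-p)^{|F|}\ge p^{|D_0|}2^{-2p|F|}$. Since $8pa=8m^{-5}$, the total loss $8pan+O(n/m)$ in the exponent is at most $n$. Therefore

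$$\mathbb E\,w(D')\ge2^{-n}\sum_{D_0\in\mathcal D}p^{|D_0|}w(D_0).$$

Substituting this in (11) completes the proof. ∎

## Appendix E: Proofs of Lemmas 1, 4, and 5

*Lemma 1.* This is the standard random construction of an extractor [18]. Choose all values of $\phi$ independently and uniformly. Fix a subset of $\Omega$ of size $q^2$ and a test set in $[q]\times[k]$. By Hoeffding's inequality, the test probability exceeds its uniform value by more than $\eta$ with probability at most

$$\exp(-2\eta^2q^2k)=\exp(-2aq^2).$$

There are at most $2^{aq^2+qk}\le2^{2aq^2}$ choices of the two sets. So some $\phi$ passes every test. ∎

*Lemma 4.* This is a case of reverse hypercontractivity [17]. Let $(x,y)$ be a random pair in $[q]^G$ with independent coordinate pairs. Each coordinate pair is equal and uniform with probability $\frac12$, and independent and uniform otherwise. We claim that, for $f,g\ge0$,

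$$\mathbb E[f(x)^2g(y)^2]\ge(\mathbb Ef)^2(\mathbb Eg)^2. \tag{12}$$

For one coordinate, normalize $\mathbb Ef=\mathbb Eg=1$, and let $s$ be the product of the two standard deviations. In the independent case,

$$\mathbb Ef^2\,\mathbb Eg^2\ge1+2s.$$

In the equal case,

$$\mathbb E[f^2g^2]\ge2\mathbb E[fg]-1\ge1-2s.$$

Averaging proves (12) for one coordinate. For more coordinates, condition on the first pair, apply induction to the others, and apply the one-coordinate case to the conditional means.

Now let $f^2$ and $g^2$ be the densities of $\xi$ and $\zeta$ with respect to the uniform law. The left side of (12) is the expectation in the lemma. By Jensen's inequality,

$$\mathbb Ef=\mathbb E_\xi[1/f(\xi)]\ge2^{-d(\xi)/2},$$

and the same holds for $g$ and $\zeta$. ∎

*Lemma 5.* A law on $\Omega$ with all probabilities at most $q^{-2}$ is a mixture of uniform laws on sets of size $q^2$ [18]. A law that puts mass $\gamma$ on points of larger probability is within distance $\gamma$ of such a mixture. By Lemma 1 and (4), a variable $U'$ with the latter law satisfies

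$$\sum_{j\in[k]}\big[m-H(\phi(U',j))\big]\le2mk(\eta+\gamma). \tag{13}$$

Fix $G$. Call block $i$ *exposed* if the realized $U_i$ has probability greater than $q^{-2}$ given the realized $\bar U_G$. Let $\mathcal E$ be the set of exposed blocks.

On the event $\mathcal E=I$, the sequence $U_I$ takes at most $q^{|G|}q^{2|I|}$ values. Hence

$$\Pr(\mathcal E=I)\le q^{|G|}\,2^{8mn-(b-2m)|I|}.$$

Summing over $I$ gives $\mathbb E\,2^{(b-2m)|\mathcal E|}\le2^{n+8mn+m|G|}$. Apply Jensen's inequality and average over $G$. Since $\mathbb E|G|\le2mn$,

$$\mathbb E|\mathcal E|\le\frac{n+8mn+2m^2n}{b-2m}=O(n/m^3).$$

By the chain rule,

$$d(\bar U_G)\le\sum_{e\in G}\big[m-H(\bar U_e|\bar U_{G\setminus\{e\}})\big].$$

The event $e\in G$ has probability at most $2p$ and is independent of $G\setminus\{e\}$. Also, conditioning on $\bar U_G$ can only lower the entropy further. Applying (13) to the conditional law of each $U_i$ given $\bar U_G$, we conclude that

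$$\mathbb E_G\,d(\bar U_G)\le2p\,\mathbb E_G\!\!\sum_{e\in L\times[k]}\!\!\big[m-H(\bar U_e|\bar U_G)\big]\le4pmk\,\big(\eta n+\mathbb E|\mathcal E|\big)=O(n/m).\qquad∎$$
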